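# How Much Counterfactual Uncertainty Can Additive Noise Leave?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fully observed additive noise model (ANM), the observational distribution and the causal graph determine individual counterfactuals, under regularity and support conditions. Han et al. (2026) deduce that, when the graph is unknown, the population counterfactual posterior is a finite mixture of point masses. We determine how much ambiguity can remain on $d$ variables.

For a finite-valued randomized treatment and a binary outcome that depends on it, the possible identified sets of potential-outcome laws are exactly the sets of at most $(d-2)!$ couplings of the observed marginals. The maximum number of posterior atoms is exactly $\lfloor e(d-2)!\rfloor$ for a randomized treatment, $\Theta((d-2)!)$ under overlap, and $d!\,e^{-\Theta(d)}$ under nondegenerate Gaussian noise. Under the conditions of Han et al. alone it is $2^{(1/2+o(1))d^2}$, which matches the number of all causal graphs to first order in the exponent.

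Our non-Gaussian constructions use discrete variables and noiseless relations, and do not impose faithfulness. With Gaussian noise, smooth mechanisms and faithfulness, one distribution on sufficiently many variables is still compatible, to any prescribed accuracy, with every coupling of finitely many given marginals. All results concern the worst case over distributions.

## 1 Introduction

A randomized trial reveals the distribution of the outcome under each treatment. It does not reveal how the outcomes of one individual are linked across treatments (Tian & Pearl, 2000). Additive noise is a common way to supply this link: given the graph, each noise value is a regression residual, and the counterfactual is computed by holding the residuals fixed.

Han et al. (2026) keep additive noise and treat the graph as unknown. Their method, CAFE, approximates a posterior whose large-sample limit has one point mass for each compatible graph. Their analytic example is linear Gaussian, and its six graphs give three outcomes. In nondegenerate linear Gaussian models the answer depends only on the parents of the treatment (Maathuis et al., 2009). There are then at most $2^{d-2}+1$ outcomes, and randomizing the treatment leaves one.

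One might hope to improve their theory along these lines, by showing that the posterior has far fewer atoms than there are graphs, or that the atoms obey some constraint. We find the limits of both improvements. We make three contributions.

1. **The compatible answers can be arbitrary.** For a finite-valued outcome and a finite-valued randomized treatment, any $(d-2)!$ potential-outcome laws with common marginals are realized by observationally equivalent ANMs on $d$ variables. For a binary outcome that depends on the treatment, this characterizes all identified sets (Section 4.1).
2. **We count the atoms.** We obtain the exact maximum for a randomized treatment and its order under overlap. We obtain the leading term of its logarithm under nondegenerate Gaussian noise and under the original conditions (Section 4.2).
3. **Regularity does not remove the ambiguity.** For faithful models with smooth mechanisms and Gaussian noise, the count remains $d!\,e^{-\Theta(d)}$, and the first result holds approximately, with more variables (Sections 4.2 and 4.3).

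## 2 Problem Setup

**Notations.** Let $\mathbf V=(T,X_1,\dots,X_n,Y)$ have law $P$ on $\mathbb R^d$, where $d=n+2\ge3$. The treatment is $T$ and the outcome is $Y$. We write $[m]=\{1,\dots,m\}$. An *order* of a model is a topological order of its graph.

**Assumption 1 (Regular ANMs).** The graph is acyclic and $V_i=f_i(\mathbf V_{\mathrm{pa}(i)})+U_i$. The $U_i$ are mutually independent, the $f_i$ are continuous, and all $V_i$ and $U_i$ are integrable.

Every ANM below satisfies Assumption 1. Constant noises are allowed, as they are in CAFE's training prior. Han et al. require continuity only on the parent supports. By the Tietze extension theorem, this makes no difference for the queries considered here.

**Counterfactual queries.** A query consists of a factual state $\mathbf v=(t_{\mathrm f},\mathbf x,y)\in\operatorname{supp}P$ and a value $t$. Setting $T=t$ and keeping the other residuals fixed gives the state $\mathbf v^t$, with outcome $y^t$. An ANM generating $P$ is *admissible* for the query if $\mathbf v^t_{\mathrm{pa}(i)}\in\operatorname{supp}\mathbf V_{\mathrm{pa}(i)}$ for every node other than $T$.

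**Proposition 1 (Han et al., 2026, Appendix A.1).** *Admissible ANMs that generate the same $P$ and have the same graph give the same $y^t$.*

A prior $\Pi$ on admissible models therefore has the population posterior
$$p^\star_\Pi(\,\cdot\mid\mathbf v,t,P)=\sum_G p_\Pi(G\mid P)\,\delta_{y^t_G}.\tag{1}$$

**Model classes.** We consider four classes.

- *all*: every admissible ANM.
- *ov* (overlap): $t-f_T(\mathbf v_{\mathrm{pa}(T)})\in\operatorname{supp}U_T$.
- *root* (randomized treatment): $T$ has no parents and $t\in\operatorname{supp}T$.
- *Gauss*: every $U_i$ is Gaussian with positive variance.

The last two are contained in *ov*. For a class $\mathcal C$, let $K_{\mathcal C}(d)$ be the maximum, over $P$ and the query, of the number of distinct values $y^t$ among models in $\mathcal C$ generating $P$. This is the largest possible number of atoms in Eq. 1, because a prior on finitely many models with the same $P$ is never updated by data.

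**Lemma 1 (Reduction to orders).** *A model with overlap is admissible. If $Y$ precedes $T$ in one of its orders, then $y^t=y$. Otherwise, among models with overlap, $y^t$ is determined by $P$, the query, the set of variables before $T$, and the ordered list of variables between $T$ and $Y$.*

**Identified sets.** For a finite set $\mathcal T\subset\mathbb R$ and laws $\nu=(\nu_t)_{t\in\mathcal T}$, the Fréchet class $\mathcal F(\nu)$ consists of all laws on $\mathbb R^{\mathcal T}$ with these marginals. Suppose that $\operatorname{supp}T=\mathcal T$ and $Y\mid T=t\sim\nu_t$. The *identified set* $\mathcal I(P)\subseteq\mathcal F(\nu)$ is the set of laws of $(Y^t)_{t\in\mathcal T}$ over all ANMs that generate $P$ and have $T$ as a root. These models agree on the law of all variables under each $\operatorname{do}(T=t)$, $t\in\mathcal T$.

## 3 Method

We describe two families of distributions that are ANMs in many orders. All proofs are in Appendix A.

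### 3.1 Threshold sharing

Let $T$ and $X_1$ be independent fair bits, and let $X_2=X_1\oplus T$ and $Y=X_1$. Either mediator can be generated first. Changing $T$ never changes $Y$ if $X_1$ comes first, and always changes it if $X_2$ comes first. We extend this example so that the entire order selects an entry of an arbitrary table.

**Tables.** Fix $m\ge1$ and a finite group $\Gamma$. Let $\mathcal S_k$ be the family of $k$-subsets of $[m]$. Let $\Gamma_k$ be the group of functions $\mathcal S_{k+1}\times\dots\times\mathcal S_m\to\Gamma$ under pointwise multiplication, so that $\Gamma_m=\Gamma$. For $z\in\Gamma_{k-1}$ and $S\in\mathcal S_k$, write $z[S]=z(S,\cdot)\in\Gamma_k$.

Take independent finite-valued variables $T$ and $R$, and any table $Z_0=g(T,R,\cdot)\in\Gamma_0$. Draw each $Z_k$, $1\le k\le m$, uniformly from $\Gamma_k$, independently of each other and of $(T,R)$.

**Shares.** Given these variables, and independently for each $k$ and $S\in\mathcal S_k$, draw $(D_{S,i})_{i\in S}\in\Gamma_k^S$ uniformly among the solutions of
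$$Z_{k-1}[S]\prod_{i\in S}D_{S,i}=Z_k.\tag{2}$$
The product is taken in increasing order of $i$. Number the values of $R$ and the elements of each $\Gamma_k$ by digits in a large base. Let $X_i$ be the integer whose digits are $R$ and the shares $D_{S,i}$, $S\ni i$.

**Free and forced digits.** For an ordering $\pi$ of $[m]$, put $B_k=\{\pi_1,\dots,\pi_k\}$. Call $D_{S,i}$ *forced* if $i$ is the $\pi$-last member of $S$ and $S\ne B_{|S|}$. Call the digit $R$ forced in every variable except $X_{\pi_1}$. All other digits are *free*.

**Lemma 2.** *For every $\pi$, the law of $(T,X_1,\dots,X_m)$ is generated by an ANM with order $(T,X_{\pi_1},\dots,X_{\pi_m})$. In this model, intervening on $T$ within its support gives the state in the support that has the new treatment and the same free digits. Moreover,*
$$Z_m=g(T,R,B_1,\dots,B_m)\,\Lambda,\tag{3}$$
*where $\Lambda$ is a function of the free digits, uniform on $\Gamma$ and independent of $R$.*

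### 3.2 A factor model with rotating loadings

Fix $N\ge3$, $m\ge1$ and $s>0$. Let $H=I-\mathbf 1\mathbf 1^\top/N$ be the centering matrix. Let $Q_1(t),\dots,Q_m(t)$ be smooth paths of orthogonal $N\times N$ matrices that fix $\mathbf 1$ and all equal $I$ at some $t_0$.

Draw independently $T\sim\mathcal N(0,1)$, $F\sim\mathcal N(0,H)$, $\varepsilon_j\sim\mathcal N(0,sI)$ and $\varepsilon_Y\sim\mathcal N(0,s)$. Put $\xi_j=F+\varepsilon_j$. The $mN$ mediators form blocks $W_j\in\mathbb R^N$:
$$W_j=Q_j(T)^\top\xi_j+\lambda_jT,\qquad Y=\alpha h(T,W)+\beta^\top W+\lambda_YT+\varepsilon_Y.\tag{4}$$
Here $h$ is bounded and smooth, and $\omega=(\alpha,\beta,\lambda)$ is a parameter. The factor $F$ serves only to define $P$. The causal models in the next lemma have no latent variables.

**Lemma 3.** *(i) For every ordering $\sigma$ of the blocks, $P$ is generated by a Gaussian ANM with smooth mechanisms and order $(T,W_{\sigma_1},\dots,W_{\sigma_m},Y)$. Its counterfactuals hold fixed $\varepsilon_Y$ and*
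$$\eta_k=Q_{\sigma_k}(T)^\top(\xi_{\sigma_k}-\mu_{k-1}),\qquad\text{where }\ \mu_k=\frac{H(\xi_{\sigma_1}+\dots+\xi_{\sigma_k})}{k+s}.$$
*The mechanisms are analytic if $h$ and the $Q_j$ are.*

*(ii) For all but finitely many $s$, and then for almost every $\omega$, $P$ is faithful to every complete DAG.*

## 4 Results

We ask three questions. (1) Which sets of counterfactual laws can additive noise leave unresolved? (2) How many atoms can Eq. 1 have? (3) Do Gaussian noise, smoothness and faithfulness constrain the possible laws?

### 4.1 Identified sets under a randomized treatment

**Theorem 1 (Characterization of identified sets).** *Let $\mathcal T,\mathcal Y\subset\mathbb R$ be finite. Fix a treatment law with support $\mathcal T$ and laws $\nu_t$ on $\mathcal Y$.*

*(a) Assign any $\kappa_\pi\in\mathcal F(\nu)$ to each ordering $\pi$ of $[n]$. There are a finitely supported $P$ with this treatment law and ANMs $\mathcal M_\pi$ generating $P$, with orders $(T,X_{\pi_1},\dots,X_{\pi_n},Y)$, such that $(Y^t)_{t\in\mathcal T}\sim\kappa_\pi$ in $\mathcal M_\pi$.*

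*(b) Suppose that $|\mathcal Y|=2$ and the $\nu_t$ are not all equal. A nonempty subset of $\mathcal F(\nu)$ equals $\mathcal I(P)$ for some $P$ on $\mathbb R^d$ if and only if it has at most $(d-2)!$ elements.*

For example, let $T$ and $Y$ be binary, with success rates $p_0\ne p_1$. Without structural assumptions, the probability of benefit $\Pr(Y^0=0,Y^1=1)$ lies in
$$[\max(0,p_1-p_0),\ \min(p_1,1-p_0)]$$
(Tian & Pearl, 2000). With additive noise, the compatible values can be any nonempty set of at most $(d-2)!$ points in this interval. Four variables suffice to attain both endpoints.

**Corollary 1 (An uninformative posterior).** *For $d\ge4$, there are $(d-2)!$ observationally equivalent ANMs with a binary root treatment and a nonconstant outcome that have the following properties.*

- *Under the uniform prior on these models, the posterior of every individual at $t=1-t_{\mathrm f}$ equals the population law of $Y$ under $\operatorname{do}(T=t)$.*
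- *Every predictor based on $P$ and $\mathbf v$ has mean squared error at least $\operatorname{Var}(Y^t)$ in one of the models. A constant predictor attains this value in all of them.*

### 4.2 The number of posterior atoms

**Theorem 2 (Maximum number of atoms).** *For $d\ge3$:*

*(a) $K_{\rm root}(d)=\lfloor e\,(d-2)!\rfloor$.*

*(b) $\lfloor e\,(d-2)!\rfloor\le K_{\rm ov}(d)\le 1+e^2(d-2)!$.*

*(c) $d!\,6^{-d}d^{-7}\le K_{\rm Gauss}(d)\le d!\,2^{1-\lfloor d/2\rfloor}$. For one $P$, the lower bound holds at almost every query, using only faithful models with analytic mechanisms and a root treatment.*

*(d) $\log_2K_{\rm all}(d)=d^2/2+O(d^{3/2}\log d)$.*

There are $2^{d^2/2+O(d\log d)}$ DAGs. By part (d), the bound of one atom per graph is therefore sharp to first order in the exponent. The example for (d) meets the support condition of Han et al. but violates overlap, and part (b) shows that it must.

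### 4.3 Gaussian noise, smooth mechanisms and faithfulness

**Theorem 3 (Approximating the whole Fréchet class).** *Let $\mathcal T\subset\mathbb R$ be finite, let $(\nu_t)_{t\in\mathcal T}$ be arbitrary laws on $\mathbb R$, and let $\epsilon>0$. There are a dimension $d$ and one distribution $P$ on $\mathbb R^d$ with the following property. For every $\kappa\in\mathcal F(\nu)$, some faithful Gaussian ANM with smooth mechanisms and a root treatment generates $P$ and gives $(Y^t)_{t\in\mathcal T}$ a law within Prokhorov distance $\epsilon$ of $\kappa$.*

## 5 Conclusion

With an unknown graph, additive noise leaves finitely many counterfactual answers. For a finite-valued randomized treatment and a binary outcome that depends on it, the bound of $(d-2)!$ is the only general restriction on the identified set beyond its marginals. Our examples are specially constructed, and we make no claim about typical draws from CAFE's training prior. The leading constant under overlap and the exponential factor under Gaussian noise remain open.

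### AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A Proof

### A.1 Proof of Lemma 1

The map $\Psi$ from noises to states is a homeomorphism of $\mathbb R^d$, so $\operatorname{supp}P=\Psi(\prod_i\operatorname{supp}U_i)$. The state $\mathbf v^t$ is obtained by replacing $u_T$ with $t-f_T(\mathbf v_{\mathrm{pa}(T)})$. Under overlap it therefore lies in $\operatorname{supp}P$, which gives admissibility. Variables before $T$ do not change.

Take two models with overlap that have the same set before $T$ and the same list between $T$ and $Y$. Each node $i$ after $T$, up to and including $Y$, has the same predecessors in both. In each model, $f_i+\mathbb EU_i$ is a continuous version of the regression of $V_i$ on these predecessors. The two mechanisms thus differ by a constant on the support of the predecessors.

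Since $v_i^t=v_i+f_i(\mathbf v^t_{\mathrm{pa}(i)})-f_i(\mathbf v_{\mathrm{pa}(i)})$, the constant cancels. Induction along the list completes the proof. ∎

### A.2 Proof of Lemma 2

*The free digits are independent.* In Eq. 2, any $|S|-1$ shares can be chosen arbitrarily, and they determine the remaining one. Hence $T$, $R$, $Z_1,\dots,Z_m$ and all shares that are not $\pi$-last in their set are mutually independent, and these shares are uniform.

Condition on $T$, $R$ and these shares. Eq. 2 for $B_1,\dots,B_m$ gives a triangular bijection
$$(Z_1,\dots,Z_m)\longmapsto(D_{B_1,\pi_1},\dots,D_{B_m,\pi_m})$$
of $\Gamma_1\times\dots\times\Gamma_m$, so the image is again uniform. Thus $T$ and all free digits are mutually independent, and the free shares are uniform.

*The forced digits are functions of predecessors.* By Eq. 2 for $B_1,\dots,B_k$, the tables $Z_0,\dots,Z_k$ are functions of $(T,X_{\pi_1},\dots,X_{\pi_k})$ for each $k\ge1$.

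Let $D_{S,i}$ be forced, with $i=\pi_j$. Then $S\subsetneq B_j$, so $1\le|S|\le j-1$. The predecessors of $X_i$ therefore determine $Z_{|S|-1}$, $Z_{|S|}$ and the other shares of $S$. Eq. 2 then determines $D_{S,i}$. A forced copy of $R$ is read from $X_{\pi_1}$.

*The model.* Write $X_i=f_i+U_i$, where $f_i$ is the contribution of the forced digits to the integer $X_i$ and $U_i$ is that of the free digits. The two previous steps show that this is an ANM. Its support is finite, so the mechanisms extend continuously. Every treatment value occurs with every possible choice of free digits, which gives the description of the counterfactual.

Finally, $C_k=\prod_{i\in B_k}D_{B_k,i}$ involves only free shares. Iterating $Z_k=Z_{k-1}[B_k]\,C_k$ gives Eq. 3 with
$$\Lambda=C_1(B_2,\dots,B_m)\cdots C_{m-1}(B_m)\,C_m.$$
The last factor is uniform and independent of $R$ and the other factors. ∎

### A.3 Proof of Lemma 3

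**Part (i).** The $\xi_j$ are independent of $T$ and can be recovered as $\xi_j=Q_j(T)(W_j-\lambda_jT)$. Given $T$ and the first $k-1$ blocks, the Gaussian updating formula gives $F\sim\mathcal N(\mu_{k-1},\frac{s}{k-1+s}H)$. So $\xi_{\sigma_k}-\mu_{k-1}$ has conditional law $\mathcal N(0,\Sigma_k)$, where
$$\Sigma_k=sI+\frac{s}{k-1+s}H.$$
Every $Q_j(t)$ commutes with $\Sigma_k$. Hence $\eta_k\sim\mathcal N(0,\Sigma_k)$ is independent of $T$ and the earlier blocks, and
$$W_{\sigma_k}=\lambda_{\sigma_k}T+Q_{\sigma_k}(T)^\top\mu_{k-1}+\eta_k.$$
Regress each coordinate of $\eta_k$ on the preceding ones. The coefficients are constant, and the residuals are independent nondegenerate Gaussians. This gives scalar additive equations with the stated smoothness. Fixing their noises is equivalent to fixing $\eta_k$. The equation for $Y$ is already additive.

**Part (ii).** It suffices to exclude each statement $V_a\perp V_b\mid\mathbf V_S$ for single variables $V_a$ and $V_b$.

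*Choice of $s$.* Given $T=t_0$, the covariance of $W$ is $sI+M$, where every entry of $M$ is $1-1/N$ or $-1/N$. The partial covariance of two mediators given a set $S'$ of other mediators is
$$M_{ab}-M_{aS'}(sI+M_{S'S'})^{-1}M_{S'b}.$$
This is rational in $s$ and tends to $M_{ab}\neq0$ as $s\to\infty$. Outside a finite set of values of $s$, all these partial covariances are nonzero at $t_0$, and hence near $t_0$. Fix such an $s$.

*Analyticity.* The matrix $\Sigma(t)=\operatorname{Cov}(W\mid T=t)$ has constant determinant and eigenvalues in $[s,s+m]$. The joint density is a constant times $e^{-q/2}$, where
$$q=t^2+(w-\lambda_Wt)^\top\Sigma(t)^{-1}(w-\lambda_Wt)+\frac{(y-\alpha h-\beta^\top w-\lambda_Yt)^2}{s}$$
and $\lambda_W=(\lambda_1,\dots,\lambda_m)$. Since $h$ is bounded, each real $\omega$ has a complex neighborhood on which $\operatorname{Re}q\ge c|\mathbf v|^2-C$ for some $c>0$.

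All marginal densities are therefore continuous in $\mathbf v$ and analytic in $\omega$. The independence statement is the identity $p_{abS}\,p_S=p_{aS}\,p_{bS}$. If it fails for one $\omega$, it fails for almost every $\omega$.

*One failure for each statement.* If $V_b=Y$, choose $\omega$ so that $Y=V_a+\varepsilon_Y$. Then $\mathbb E\operatorname{Cov}(V_a,Y\mid\mathbf V_S)=\mathbb E\operatorname{Var}(V_a\mid\mathbf V_S)>0$, because $P$ has a density. The case $V_a=Y$ is symmetric.

Otherwise choose $Y=\varepsilon_Y$, so that $Y$ can be removed from $S$. If $T\in S$, the statement fails by the choice of $s$. If $T\notin S$, give a common shift coefficient $\gamma$ to those of $V_a,V_b$ that are mediators, and set the other shifts to zero. Then $\mathbf V_S$ does not depend on $\gamma$. The quantity $\mathbb E\operatorname{Cov}(V_a,V_b\mid\mathbf V_S)$ is a polynomial in $\gamma$ with leading coefficient $\mathbb E\operatorname{Var}(T\mid\mathbf V_S)>0$, so it is nonzero for some $\gamma$. ∎

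### A.4 Proof of Theorem 1 and Corollary 1

**Couplings as permutations.** For a finite index set, consider tuples $(\kappa_j)_j$ of laws on $\mathcal Y^{\mathcal T}$ whose one-dimensional marginals do not depend on $j$. They form a polytope $\mathcal Q$ defined by linear constraints with integer coefficients, so its vertices are rational.

Take a rational point of $\mathcal Q$ with common denominator $N$. Each $\kappa_j$ is the law of a uniformly chosen row of an $N\times|\mathcal T|$ array. Column $t$ has the same multiset of entries for every $j$. Hence there are maps $h_t:[N]\to\mathcal Y$ and permutations $g_{j,t}$ of $[N]$ such that, for $J$ uniform on $[N]$,
$$\big(h_t(g_{j,t}(J))\big)_{t\in\mathcal T}\sim\kappa_j.\tag{5}$$

**Part (a).** Write $(\kappa_\pi)_\pi$ as a convex combination of vertices of $\mathcal Q$, and let $R$ select a vertex with these weights. Apply Eq. 5 to each vertex $r$, with one common $N$, to obtain $h^r_t$ and $g^r_{\pi,t}$.

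Use Lemma 2 with $m=n$ and $\Gamma=\operatorname{Sym}(N)$. Set $g(t,r,B_1,\dots,B_n)=g^r_{\pi,t}$ when the $B_k$ are the prefix sets of $\pi$, and use the identity at all other arguments. The permutation $Z_n$ is a function of $(T,\mathbf X)$, so we may append the noiseless node $Y=h^R_T(Z_n(1))$. The resulting law $P$ does not depend on the order.

By Eq. 3, in $\mathcal M_\pi$ we have, simultaneously for all $t$,
$$Y^t=h^R_t\big(g^R_{\pi,t}(\Lambda(1))\big).$$
The index $\Lambda(1)$ is uniform on $[N]$ and independent of $R$. Eq. 5, averaged over $R$, gives the law $\kappa_\pi$.

**Part (b).** Take any ANM with root $T$ and the given conditional laws of $Y$. For each $z$ in the parent support of $Y$, we have $f_Y(z)+\operatorname{supp}U_Y\subseteq\mathcal Y$. If $U_Y$ were nonconstant, this inclusion would be an equality. Then $f_Y$ would be constant on that support, and $Y$ would be independent of $T$, which is excluded.

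So $Y$ is a continuous function of its parents. Substitute this function into the mechanisms of its children. This makes $Y$ a sink and changes neither $P$ nor any $Y^t$. The new model has an order $(T,X_{\pi_1},\dots,X_{\pi_n},Y)$.

By Lemma 1, $P$ and $\pi$ determine each $Y^t$ as a function of $\mathbf V$, and hence determine their joint law. Thus $|\mathcal I(P)|\le n!$. For the distribution in part (a), the same argument shows that $\mathcal I(P)$ is exactly $\{\kappa_\pi\}_\pi$. Repetitions among the $\kappa_\pi$ give all smaller nonempty sets. ∎

**Corollary 1.** Let $N=n!$, and label the orderings by distinct residues $a_\pi$ modulo $N$. Apply part (a) with $\kappa_\pi$ the law of $(J,\,J+a_\pi\bmod N)$, where $J$ is uniform on $\{0,\dots,N-1\}$.

For each individual, $y^t=y\pm a_\pi\bmod N$, with the sign determined by $t_{\mathrm f}$. As $\pi$ varies, this takes every value once. So the posterior is uniform, as is the interventional law. For any prediction, the squared error averaged over $\pi$ is at least the variance of this uniform law. Since $\mathbf V$ has the same law in all models, the lower bound follows. Predicting $(N-1)/2$ attains it. ∎

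### A.5 Proof of Theorem 2(a) and (b)

**Upper bounds.** Apply Lemma 1. Let $j$ be the number of the $X_i$ that do not lie between $T$ and $Y$. There are $n!/j!$ possible lists of the others.

A root treatment can be placed first, which gives at most $\sum_{j=0}^n n!/j!=\lfloor e\,n!\rfloor$ outcomes. In general, each of the $j$ variables lies before $T$ or after $Y$. Including the outcome $y$, we get at most $1+\sum_{j=0}^n2^jn!/j!\le1+e^2n!$ outcomes.

**Lower bound.** Use Lemma 2 with $m=n+1$, and take $Y=X_m$. Let $T$ be a fair bit and $R$ a constant. Let $\Gamma$ be the vector space over $\mathbb F_2$ with one basis vector $e_{\mathbf S}$ for each $\mathbf S\in\mathcal S_1\times\dots\times\mathcal S_m$. Put $g(t,R,\mathbf S)=t\,e_{\mathbf S}$.

Fix an individual and $t=1-t_{\mathrm f}$. Let $\Delta$ denote the counterfactual change under the ordering $\pi$. Free digits do not change, so Eq. 2 for $B_1,\dots,B_k$ gives $\Delta Z_k(\rho)=e_{(B_1,\dots,B_k,\rho)}$ at each argument $\rho$. A forced share with $|S|=k$ therefore changes by
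$$\Delta D_{S,i}(\rho)=e_{(B_1,\dots,B_{k-1},B_k,\rho)}+e_{(B_1,\dots,B_{k-1},S,\rho)}\ne0.\tag{6}$$

Suppose that $Y$ has position $j$ in $\pi$. If $j=1$, none of its digits changes. If $j\ge2$, the digits that change are those with $m\in S\subsetneq B_j$, and the largest such sets have size $j-1$. For one of these sets, Eq. 6 reveals $B_1,\dots,B_{j-1}$, because $B_{j-1}$ omits $m$ and $S$ contains it.

Thus $(y,y^t)$ determines the ordered list between $T$ and $Y$. All $\lfloor e\,n!\rfloor$ lists occur, and they give distinct outcomes. ∎

### A.6 Proof of Theorem 2(c)

**Upper bound.** Call an order *valid* if it is an order of some Gaussian ANM generating $P$. Center all noises. Each mechanism is then the unique continuous regression of its node on the predecessors.

Pair the positions as $(1,2),(3,4),\dots$. Call two orders equivalent if they differ by swaps within pairs that do not contain $T$. Each class has at least $2^{\lfloor d/2\rfloor-1}$ members. It suffices to show that equivalent valid orders give the same counterfactual state.

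Outside the swapped pairs, the predecessor sets agree, so the mechanisms agree. Consider a swapped pair $(A,B)$, and let $z$ be the values of the variables before it. Equating the two continuous expressions for its conditional density gives, for all $z,a,b$,
$$\frac{(a-m_1(z))^2}{\sigma_1^2}+\frac{(b-f(z,a))^2}{\sigma_2^2}=\frac{(b-m_2(z))^2}{\tau_1^2}+\frac{(a-g(z,b))^2}{\tau_2^2}+\text{const}.$$
Taking the mixed difference in $a$ and $b$ yields
$$b\,\frac{f(z,a)-f(z,0)}{\sigma_2^2}=a\,\frac{g(z,b)-g(z,0)}{\tau_2^2}.$$
Hence $f(z,a)=f(z,0)+\rho(z)a$ with $\rho$ continuous. The conditional variance of $B$ is $\rho(z)^2\sigma_1^2+\sigma_2^2=\tau_1^2$. Since $z$ ranges over a Euclidean space, $\rho$ is constant. The same argument applies to $g$.

In either model, $(A,B)-\mathbb E[(A,B)\mid z]$ is therefore a fixed linear function of the two noises. Both models update the pair by adding $\mathbb E[(A,B)\mid z^t]-\mathbb E[(A,B)\mid z]$. Induction over the pairs proves the claim.

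**Lower bound.** The bound is trivial for $d<8$. Otherwise put $r=\lfloor n/6\rfloor$. Use Eq. 4 with $N=3$, $m=2r$ and $h=0$, and make any remaining variables isolated Gaussians. Let $O_t$ be the rotation by angle $t$ about $\mathbf 1$. Take $Q_j(t)=I$ for odd $j$ and $Q_j(t)=O_t$ for even $j$.

The *type* of a mediator is its coordinate within its block, together with the parity of the block. There are six types, each with $r$ members. We have
$$\bar W_j:=W_j-\lambda_jT=Q_j(T)^\top F+\varepsilon_j',$$
where the entries of the $\varepsilon_j'$ are i.i.d. $\mathcal N(0,s)$ and independent of $(T,F)$. Permuting mediators within types thus preserves the form of Eq. 4, with permuted parameters. Applying Lemma 3(i) in the natural block order after each such permutation gives $(r!)^6$ analytic Gaussian ANMs for the same $P$.

The statistic $\mu_m=H\sum_jQ_j(T)\bar W_j/(m+s)$ is the same function of the state in all these models. We compute its counterfactual change. Since $\mu_k-\mu_{k-1}=HQ_k(T)\eta_k/(k+s)$ and $\eta_k$ is held fixed,
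$$\mu_m^t-\mu_m=(O_{t-t_{\mathrm f}}-I)\sum_{k\text{ even}}\frac{\xi_k-\mu_{k-1}}{k+s}=(O_{t-t_{\mathrm f}}-I)\sum_{l=1}^mc_l\,Q_l(t_{\mathrm f})\bar w_l.$$
Here the blocks are those of the permuted model, and
$$c_l=\frac{\mathbb 1\{l\text{ even}\}}{l+s}-\sum_{\substack{l<k\le m\\k\text{ even}}}\frac1{(k-1+s)(k+s)}.$$
Direct subtraction gives
$$c_{l+2}-c_l=\frac{(-1)^{l+1}}{(l+s)(l+1+s)}.$$
So the $c_l$ are distinct within each parity.

Fix $t-t_{\mathrm f}\notin2\pi\mathbb Z$. The coefficient of a mediator placed in block $l$ is $c_l$ times a nonzero vector that depends only on its type. The $(r!)^6$ linear maps $\bar w\mapsto\mu_m^t-\mu_m$ are therefore distinct. For some $\bar w$, the counterfactual vectors $\bar w^t$ are then all distinct. These vectors do not depend on $\omega$.

Choose $s$ as in Lemma 3(ii) before choosing $\bar w$. Then choose $\omega$ outside a null set, so that $P$ is faithful and $\beta$ separates these vectors. The outcomes are now distinct at one query. They are analytic in $(\mathbf v,t)$, so they are distinct at almost every query. Finally, since $6r\le d\le 6r+7$,
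$$(r!)^6\ge(6r)!\,6^{-6r}\ge d!\,6^{-d}d^{-7}.\qquad∎$$

### A.7 Proof of Theorem 2(d)

Proposition 1 bounds $K_{\rm all}(d)$ by the number of DAGs, which is at most $d!\,2^{d(d-1)/2}$.

For the lower bound, we store a polynomial redundantly in a block of variables, as in Shamir (1979). Factually, every half of the block decodes to the same polynomial. Counterfactually, different halves decode to different polynomials.

**Interpolation.** Fix $k\ge2$, and let $\chi(l)=\mathbb 1\{l>k\}$ on $[2k]$. For each $k$-subset $S\subset[2k]$, let $q_S$ be the rational polynomial of degree less than $k$ that agrees with $\chi$ on $S$.

These polynomials are distinct. Otherwise one of them, $q$, would agree with $\chi$ at $k+1$ points, including a zero and a one of $\chi$. Rolle's theorem, applied on each side of the jump, would give $k-1$ zeros of $q'$. Since $\deg q'\le k-2$, $q$ would be constant, a contradiction. Fix a prime $p>2k$ so large that the $q_S$ remain distinct modulo $p$.

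**The distribution.** Take the following independent variables:

- a fair bit $A$;
- uniform polynomials $E_1,\dots,E_b$ over $\mathbb F_p$ of degree less than $k$, each coded as an integer;
- integrable noises $N_{r,l}$ with support $\mathbb Z$, for $r\in[b]$ and $l\in[2k]$;
- a standard Gaussian $U_C$.

Put $T=A$ and $\varphi_r=E_r+A$, where $A$ is added as a constant polynomial. Let $c$ be an injective integer coding of finite tuples of polynomials, and let the real numbers $\beta_{r,l}$ be linearly independent over $\mathbb Q$. Representing $\mathbb F_p$ by $\{0,\dots,p-1\}$, define
$$X_{r,l}=c(\varphi_1,\dots,\varphi_{r-1})+\frac{\varphi_r(l)}p+N_{r,l},$$
$$C=\sum_{r}\sum_{l>k}\beta_{r,l}X_{r,l}+U_C,\qquad Y=C+\sum_r\sum_{l\le k}\beta_{r,l}X_{r,l}.$$
The observed variables are $A$, $T$, the $E_r$, the $X_{r,l}$, $C$ and $Y$. There are $b(2k+1)+4$ of them.

**The models.** The roots are $A$ and the $E_r$. The nodes $T$, $C$ and $Y$ have the parents shown in their equations. The parents of $X_{r,l}$ are:

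- $E_r$;
- $A$ if $l\le k$, and $T$ if $l>k$;
- for each $r'<r$, the variables $X_{r',j}$ with $j$ in an arbitrary $k$-subset $S(r,l,r')$.

Its mechanism computes $\varphi_r(l)$ from the first two parents. It recovers each $\varphi_{r'}$ by interpolation from the fractional parts of the chosen variables. Every choice of subsets gives an ANM for the same $P$, with the same noises. This mechanism is defined on a closed discrete set, so it extends continuously.

**Admissibility.** The variables $A,E_r,\varphi_1,\dots,\varphi_{r-1}$ are independent and uniform. Any $k$ evaluations of a uniform polynomial are uniform on $\mathbb F_p^k$, and the $N_{r',j}$ have support $\mathbb Z$. So the parent support of $X_{r,l}$ is the full product
$$\operatorname{supp}E_r\times\{0,1\}\times(p^{-1}\mathbb Z)^{k(r-1)}.$$
Likewise, the parent supports of $C$ and $Y$ are $(p^{-1}\mathbb Z)^{kb}$ and $\mathbb R\times(p^{-1}\mathbb Z)^{kb}$. For $t_{\mathrm f}=0$ and $t=1$, all counterfactual parent values stay in these sets. Every model is therefore admissible.

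**Distinct outcomes.** In every model, the intervention changes the fractional digit of $X_{r,l}$ by $\chi(l)$ modulo $p$. Node $(r,l)$ consequently decodes $\varphi_{r'}+q_{S(r,l,r')}$ from block $r'$. Because $c$ is injective and the $q_S$ are distinct, the integer part of $x^t_{r,l}$ determines all subsets chosen by that node.

Different models thus give different rational vectors $(x^t_{r,l})$. Since $y^t-y=\sum\beta_{r,l}(x^t_{r,l}-x_{r,l})$, they give different outcomes. The number of outcomes is $\binom{2k}{k}^{kb(b-1)}$.

Take $k=\lfloor\sqrt d\rfloor$ and $b=\lfloor(d-4)/(2k+1)\rfloor$, and add isolated variables to reach dimension $d$. Then $2kb=d-O(\sqrt d)$, and
$$\log_2K_{\rm all}(d)\ge kb(b-1)\big(2k-\log_2(2k+1)\big)=\frac{d^2}2-O(d^{3/2}\log d).\qquad∎$$

### A.8 Proof of Theorem 3

**Reduction to permutations.** The class $\mathcal F(\nu)$ is tight and closed, so it has a finite $\epsilon/4$-net $\kappa_1,\dots,\kappa_m$ in the Prokhorov metric. Apply a common, sufficiently accurate finite-valued quantizer to every coordinate. This gives a point of the polytope $\mathcal Q$ in Appendix A.4, where rational points are dense.

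Hence there are $N\ge2$, maps $h_t$ and permutations $g_{j,t}$ such that the law of $(h_t(g_{j,t}(J)))_t$ is within $\epsilon/4$ of $\kappa_j$ for every $j$. After duplicating each element of $[N]$, we may assume that $N\ge4$ and that all $g_{j,t}$ are even.

**The distribution.** Even permutation matrices lie in the connected Lie group $\{Q\in SO(N):Q\mathbf 1=\mathbf 1\}$. Choose smooth paths $Q_j$ in this group with $Q_j(t)e_a=e_{g_{j,t}(a)}$ for $t\in\mathcal T$, and $Q_j(t_0)=I$ at some $t_0\notin\mathcal T$.

The largest coordinate of $F$ is almost surely unique, and $J=\arg\max F$ is uniform on $[N]$. For $t\in\mathcal T$ we have $\arg\max Q_j(t)F=g_{j,t}(J)$, and $Q_j(t)F$ has the same law as $F$.

The function $z\mapsto h_t(\arg\max z)$ is locally constant where the maximum is unique. Multiplying it by a smooth cutoff gives a bounded smooth $\tilde h_t$ that agrees with it at $F$ with probability at least $1-\epsilon/(4|\mathcal T|)$. Using bump functions in $t$, choose a bounded smooth $h$ with
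$$h(t,w)=\tilde h_t(Q_1(t)w_1)\qquad\text{for }t\in\mathcal T.$$
Begin with $\omega=(1,0,0)$ in Eq. 4.

**The counterfactuals.** Let $\mathcal M_j$ be a model from Lemma 3(i) whose first block is $j$. In this model, $W_j^t=\eta_1\sim\mathcal N(0,H+sI)$ for every $t$. Under $\operatorname{do}(T=t)$, the mediators have the law given by Eq. 4 at $T=t$. Hence $Q_1(t)W_1^t-Q_j(t)\eta_1$ has the law of $\varepsilon_1-\varepsilon_j$, which tends to zero in probability as $s\to0$. Since $\mathcal T$ is finite,
$$(Y^t)_{t\in\mathcal T}\ \Rightarrow\ \big(\tilde h_t(Q_j(t)F)\big)_{t\in\mathcal T}\qquad(s\to0).$$
The limit equals $(h_t(g_{j,t}(J)))_t$ with probability at least $1-\epsilon/4$.

Fix $s$ outside the exceptional set of Lemma 3(ii), and so small that each of the $m$ laws is at distance less than $\epsilon/4$ from its limit. The noise laws do not depend on $\omega$, and for fixed noises the potential outcomes are continuous in $\omega$. These strict inequalities therefore persist near $(1,0,0)$. By Lemma 3(ii), some nearby $\omega$ makes $P$ faithful. Adding the four errors proves the theorem. ∎

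## B Related Works

### B.1 Counterfactuals with an unknown graph

The closest work is Han et al. (2026), from which we take the model class, Proposition 1 and Eq. 1. Lemma 1 adapts their cancellation argument. That an order fixes the counterfactuals of a triangular monotone model is also known (Javaloy et al., 2023).

Maathuis et al. (2009) and Guo & Perković (2021) enumerate the possible interventional effects in a Markov equivalence class. Park & Lee (2026) give a complete algorithm for nonparametric counterfactual identification under Markov equivalence. We know of no earlier ANM example that exceeds the linear Gaussian bound of $2^{d-2}+1$ outcomes, and no earlier characterization of the identified sets.

Nasr-Esfahany & Kiciman (2023) and Braun et al. (2026) prove non-identifiability for general mechanisms with multivariate noise. There, a continuum of counterfactual maps remains possible even when the graph is known. Our models have scalar additive noise, and each is counterfactually identified once its graph is given.

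### B.2 Equivalent additive noise models and tools

Hoyer et al. (2009) and Peters et al. (2014) give conditions that identify the graph of an ANM. The affine step in Appendix A.6 is a version of the bivariate Gaussian result of Hoyer et al. Peters et al. (2011) characterize reversible bivariate ANMs with finite support. The shared digits in Section 3.1 extend the pattern in that characterization to many variables.

Rothenhäusler et al. (2018) study Gaussian ANMs whose mechanisms are sums of univariate functions. They show that the standardized noises of equivalent models differ by a constant rotation. The interactions in Eq. 4 allow that rotation to depend on the treatment.

Several of our tools are classical: a separate sharing for each authorized set (Benaloh & Leichter, 1988), masking a group product by uniform intermediate values (Kilian, 1988), polynomial sharing (Shamir, 1979), approximating couplings by permutations (Mikusiński et al., 1992), and proving generic faithfulness from one example for each independence statement (Meek, 1995).
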